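# Gaussian Stochastic Models are Optimal for Efficient Non-Convex Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-player-game methods for training under non-convex or discontinuous constraints come with one of two caveats: they call an optimization oracle, or they compete only with models that satisfy convex proxies of the constraints. We determine exactly what can be guaranteed in polynomial time without either restriction, for linear models and for networks of fixed width and depth on inputs of arbitrary dimension.

We describe a comparator by the distribution of its first-layer scores on each type of example. To each such description we attach a value, defined by a Gaussian problem that involves neither the dataset nor its dimension. A single algorithm attains this value. It solves a semidefinite program for a Gaussian distribution over weights, and then shrinks the result to $m+1$ models, where $m$ is the number of constraints. Doing any better is NP-hard, for every such architecture, system of constraints and description. The optimal guarantee is never weaker than that of convex proxies, and it can be far stronger.

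## 1 Introduction

We study constrained problems in which every function is an average of losses over a dataset:

$$
\min_\theta\; g_0(\theta)\quad\text{s.t.}\quad \forall i\in[m].\; g_i(\theta)\le 0,
\qquad\text{where}\quad g_i(\theta):=\sum_{c\in\mathcal C}\mathbb E_{x\sim S_c}\,\ell_{i,c}\big(T(x);u\big).\tag{1}
$$

Each example has features $x\in\mathbb Q^d$ and a *type* $c$ from a finite set $\mathcal C$, for instance its label together with its protected group. The empirical distribution of the examples of type $c$ is $S_c$. A *model* $\theta=(T,u)$ consists of a rational affine map $T:\mathbb R^d\to\mathbb R^r$, the first layer, and a *head* $u$, a string encoding all remaining parameters. A *stochastic model* is a finitely supported distribution over models, and is evaluated in expectation.

The width $r$, the types, the set of heads and the losses are fixed. The dataset, including its dimension $d$, is the input. Our only assumption on the losses is the following.

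**Definition 1.** The losses are *tame* if they take values in $[-1,1]$ and, for every $\eta>0$, there is a $B$ such that each $\ell_{i,c}(\cdot\,;u)$ is uniformly within $\eta$ of a finite sum $\sum_j a_j\mathbf 1_{K_j}$, where the $K_j\subseteq\mathbb R^r$ are convex Borel sets and $\sum_j|a_j|\le B$. We also require that heads can be recognized, and losses evaluated to any fixed accuracy, in polynomial time.

As an example, take a ReLU network of fixed architecture with all layers trainable, and minimize its error rate subject to equal opportunity constraints. Each activation pattern and predicted class cuts out a convex set of first-layer scores, so all prediction rates are tame. So are bounded monotone functions of a scalar output, such as a clipped hinge or logistic loss.

Cotter, Jiang and Sridharan (2018) showed how to attack such problems with two-player games, and how to shrink the resulting stochastic model to $m+1$ models. Three obstacles remain:

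1. For non-convex models, their guarantee assumes an oracle that approximately minimizes the Lagrangian.
2. Their oracle-free guarantee for discontinuous constraints needs convex *proxies*, and compares only to models that are feasible for those proxies.
3. Competing with the true optimum is NP-hard, even for small networks (Blum and Rivest, 1992) or halfspaces (Guruswami and Raghavendra, 2009).

Some weakening of the comparator is therefore unavoidable. We ask exactly how much.

### 1.1 Describing the Comparator

A typical guarantee says that if some model has small proxy risks, or small margin errors, then the output is good. All such hypotheses concern the distribution of that model's scores on each type. We take the whole distribution as the hypothesis.

**Definition 2.** A *profile* $P=(P_c)_{c\in\mathcal C}$ is a family of distributions with rational probabilities on a finite set $Z\subset\mathbb Q^k$. A dataset *$(\delta,p)$-realizes* $P$ if there is an affine map $T^*:\mathbb R^d\to\mathbb R^k$, the *comparator*, such that for each $c$ one can couple $x\sim S_c$ with $\zeta\sim P_c$ so that

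$$\big(\mathbb E\|T^*(x)-\zeta\|^p\big)^{1/p}\le\delta .$$

The comparator's width $k$ need not equal $r$. Nothing is assumed about the norms of its weights, or about the features in other directions.

### 1.2 Introducing Gaussian Rounding

Imagine that on each example an adversary tells us only a distribution $q\in\Delta(Z)$ for the comparator's score. Write $\mu(q)$, $M(q)$ and $\Sigma(q)$ for its mean, second moment matrix and covariance. We may use the mean, and we may draw Gaussian samples with that covariance.

**Definition 3.** A *decomposition* $\pi$ of $P$ is a family of probability measures $\pi_c$ on $\Delta(Z)$ with $\mathbb E_{q\sim\pi_c}[q]=P_c$.

A *Gaussian rounding* $\rho$ consists of a head $u$, rational $b\in\mathbb Q^r$ and $H\in\mathbb Q^{r\times r}$, finitely many real matrices $A,B_1,B_2,\ldots\in\mathbb R^{r\times k}$, and an invertible $F\in\mathbb R^{r\times r}$. It turns a pair $(\mu,\Sigma)$ into the random score

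$$
z=b+H\Big(A\mu+\sum_j B_j\xi_j+F\gamma\Big),\tag{2}
$$

where the $\xi_j\sim N(0,\Sigma)$ and $\gamma\sim N(0,I_r)$ are independent. Let $f_{i,c}(\mu,\Sigma;\rho):=\mathbb E\,\ell_{i,c}(z;u)$, abbreviate $f_{i,c}(q;\rho):=f_{i,c}(\mu(q),\Sigma(q);\rho)$, and set

$$G_i(\pi,\rho):=\sum_c\mathbb E_{q\sim\pi_c}f_{i,c}(q;\rho),\qquad i=0,\dots,m.$$

Let $\mathcal R(\pi)\subset\mathbb R^{m+1}$ be the closed convex hull of the vectors $G(\pi,\rho)$ over all $\rho$. The *Gaussian value* of $P$ is

$$
\operatorname{val}(P):=\sup_\pi\;\min\big\{G_0:\;G\in\mathcal R(\pi),\;G_i\le0\ \ \forall i\in[m]\big\},
$$

where the minimum of an empty set is $+\infty$.

### 1.3 Contributions

Our main result is that $\operatorname{val}(P)$ is exactly the best objective value that a polynomial-time algorithm can guarantee, unless $\mathsf P=\mathsf{NP}$.

In Section 3 we give a deterministic, oracle-free algorithm that attains $\operatorname{val}(P)+\epsilon$ and satisfies the *original* constraints to within $\epsilon$, using at most $m+1$ models. It does not need to know $P$.

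In Section 4 we prove that beating $\operatorname{val}(P)$ is NP-hard, for every tame problem and every profile. We then identify the optimal proxies. They may be non-convex, and may depend on the Lagrange multipliers.

In Section 5 we evaluate the formula in two cases. One gives an exact tradeoff between width and accuracy in a Neyman–Pearson problem on which convex proxies guarantee nothing. The other gives a zero–one law for nearly realizable network training.

These results locate the boundary of polynomial time, and are not a practical training recipe. The running time is polynomial in the dataset for each fixed accuracy, but the constants come from a compactness argument.

## 2 Related Work

Oracle-based reductions that return stochastic models were developed by Chen et al. (2017), Agarwal et al. (2018) and Cotter et al. (2018). Later work gives stronger conclusions for nearly universal model classes (Chamon et al., 2021; Elenter et al., 2024), or removes the oracle for very wide networks (Chen et al., 2021). We take the notion of solution, and the shrinking step, from Cotter et al.

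Several papers find the best surrogate *among convex ones*. The hinge loss is optimal in this sense for chance constraints (Nemirovski and Shapiro, 2006) and, up to a factor of two, for classification (Ben-David et al., 2012). Daniely et al. (2014) prove related limits for kernel methods. Our lower bound applies to all polynomial-time algorithms whose output is a stochastic model.

The template for our theorem is that of Raghavendra (2008): under the Unique Games Conjecture, one semidefinite program is optimal for every constraint satisfaction problem of bounded arity over a finite domain. We borrow its combination of global second moments with local distributions. We also borrow Gaussian rounding (Goemans and Williamson, 1995) and exhaustive search over roundings (Raghavendra and Steurer, 2009). In Equation 1, however, the variables are real, each example can involve all of them, and there are global constraints. Our hardness result needs only $\mathsf P\ne\mathsf{NP}$. Semidefinite rounding has been used to train particular networks by Bartan and Pilanci (2021).

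The reduction builds on earlier hardness proofs for specific problems. Folding features over a subspace appears in Khot and Saket (2011), and moment-matching tests for halfspaces in Feldman et al. (2012). Our Lemma 3 is a scale-free version of a decoding argument of Guruswami et al. (2016) and Briët et al. (2017). To our knowledge, matching upper and lower bounds for all losses, constraints and profiles are new, even for linear classifiers.

### 2.1 Alternative Approaches

One can escape our lower bound by changing the problem. If the comparator has a constant *normalized* margin, then exhaustive methods run in polynomial time (Ben-David and Simon, 2000). Our setting allows the norm of the weights to grow with $d$.

One can also leave the model class. Polynomial regression (Kalai et al., 2008) can use higher moments, but its output is generally not a model of the required width. Lower bounds for unrestricted outputs, such as those of Daniely (2016), rest on average-case assumptions. As in Cotter et al., we treat the model class as part of the problem.

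## 3 Starting Point: A Semidefinite Relaxation

Choose rational affine functions $\psi=(\psi_1,\dots,\psi_{d'})$ that form an orthogonal basis for the affine functions on the dataset, under the inner product $\sum_c\mathbb E_{S_c}[\psi_a\psi_b]$, and scale them to have norms in $[1,2]$. On the dataset, every affine map into $\mathbb R^k$ has the form $x\mapsto X_xw$, where $X_x:=I_k\otimes\psi(x)^\top$.

Given a profile $P$, let $R:=\max_{\zeta\in Z}\|\zeta\|$. We search for the mean $w$ and second moment $Y$ of a random weight vector, together with a local distribution for each example:

$$
\begin{aligned}
\min_{w,Y,q}\quad&\sum_c\mathbb E_{x\sim S_c}\Big[\|X_xw-\mu(q_{c,x})\|+\|X_xYX_x^\top-M(q_{c,x})\|_F\Big]\\
\text{s.t.}\quad&Y\succeq ww^\top,\qquad \operatorname{tr}Y\le|\mathcal C|(R+1)^2,\\
&q_{c,x}\in\Delta(Z),\qquad \mathbb E_{x\sim S_c}[q_{c,x}]=P_c .
\end{aligned}\tag{3}
$$

The objective is convex. The feasible set is the product of a rational polytope and a bounded convex body with an explicit inner ball. The ellipsoid method (Grötschel et al., 1988), followed by an approximate Cholesky factorization, therefore finds rational $w$, $L$ and $q$ in polynomial time such that $q$ is feasible and the objective at $Y=ww^\top+LL^\top$ is at most the optimum plus $1/N$.

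Rounding calls for Gaussian weights with covariance $LL^\top$. A small explicit set can stand in for the Gaussian.

**Lemma 1.** Fix an even $p\ge4$ and an integer $K\ge1$. In time polynomial in $D$, one can construct a multiset $\Omega(D,K,p)\subset\mathbb Q^D$ such that, for $\omega$ uniform on it and $\gamma\sim N(0,I_D)$:

1. $|\mathbb E\,\ell(\Lambda(\omega))-\mathbb E\,\ell(\Lambda(\gamma))|\le e(K)$ for every loss $\ell=\ell_{i,c}(\cdot\,;u)$ and every real affine $\Lambda:\mathbb R^D\to\mathbb R^r$. Here $e(K)\to0$ as $K\to\infty$, and $e(K)$ does not depend on $D$, $\Lambda$ or $\ell$.
2. $\mathbb E\langle a,\omega\rangle^p\le\mathbb E\langle a,\gamma\rangle^p$ for every $a\in\mathbb R^D$.

*Proof.* In Appendix A. ∎

> **Algorithm 1.** GaussianRounding$(S,N,\epsilon)$:
>
> 1. For each profile $P$ of description length at most $N$, solve Equation 3 to accuracy $1/N$, obtaining $w$ and $L$.
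> 2. For each such solution, each rational rounding $\rho$ of description length at most $N$, and each $(\omega_0,\omega_1,\dots)\in\Omega(D,N,4)$ of the appropriate dimension $D$, form the candidate with head $u$ and first layer
> $$T(x)=b+H\Big(AX_xw+\sum_{j\ge1}B_jX_xL\omega_j+F\omega_0\Big).$$
> 3. Evaluate $g_0,\dots,g_m$ on every candidate to within $\epsilon/4$.
> 4. Return an optimal vertex of the linear program in Equation 4.

### 3.1 Shrinking

Let $\vec g_i$ be the vector of estimates of $g_i$ on the candidates. The last step is the linear program of Cotter et al. (2018), over distributions $\nu$ on the candidates:

$$
\min_{\nu}\;\langle\nu,\vec g_0\rangle\quad\text{s.t.}\quad\forall i\in[m].\;\langle\nu,\vec g_i\rangle\le 3\epsilon/4.\tag{4}
$$

Apart from nonnegativity it has $m+1$ constraints, so every vertex has at most $m+1$ nonzero coordinates. Here the program also chooses among the profiles and roundings, using the original losses.

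**Theorem 1.** Let the losses be tame, let $P$ be a profile with $\operatorname{val}(P)<\infty$, and let $\epsilon>0$. There exist $\delta>0$ and $N_0$ such that, for every $N\ge N_0$ and every dataset that $(\delta,2)$-realizes $P$, Algorithm 1 returns a distribution over at most $m+1$ models with

$$g_0\le\operatorname{val}(P)+\epsilon\qquad\text{and}\qquad g_i\le\epsilon\quad\forall i\in[m].$$

For fixed $N$ and $\epsilon$, the algorithm runs in deterministic polynomial time.

*Proof.* In Appendix B. ∎

Convex proxies correspond to discarding the covariance. For any functions $\varphi_{i,c}$, write $\varphi_i(P):=\sum_c\mathbb E_{\zeta\sim P_c}\varphi_{i,c}(\zeta)$.

**Lemma 2.** Let $k=r$, fix a head $u$, and let $\varphi_{i,c}:\mathbb R^r\to\mathbb R$ be convex upper bounds on $\ell_{i,c}(\cdot\,;u)$. If $\varphi_i(P)\le0$ for all $i\in[m]$, then $\operatorname{val}(P)\le\varphi_0(P)$.

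*Proof.* In Appendix D. ∎

## 4 Optimality of Gaussian Rounding

Algorithm 1 uses only two moments, and only the roundings of Equation 2. Nevertheless, it cannot be improved.

**Theorem 2.** Let the losses be tame, let $P$ be a profile, and let $\tau<\operatorname{val}(P)$. There is an $\epsilon>0$ such that, for every $\delta>0$ and every $p\in[2,\infty)$, it is NP-hard to distinguish between:

- **Yes:** the dataset $(\delta,p)$-realizes $P$.
- **No:** no stochastic model has $g_0\le\tau+\epsilon$ and $g_i\le\epsilon$ for all $i\in[m]$.

*Proof.* In Appendix C. ∎

The No case covers mixtures of any size. Since $p$ is arbitrary, control of higher moments of the comparator does not help either.

The proof starts from a subspace in which it is hard to find vectors with large coordinates.

**Lemma 3.** For every $\beta\in(0,1)$ there is an $n$ such that, given a rational subspace $\mathcal W\subseteq(\mathbb R^n)^V$, it is NP-hard to distinguish between:

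- **Yes:** $\mathcal W$ contains a vector each of whose blocks is a standard basis vector.
- **No:** for every $w\in\mathcal W$, at most a $\beta$ fraction of the blocks satisfy $\|w_v\|_\infty>\beta\|w_v\|_2$.

*Proof.* In Appendix C. ∎

Given a bad decomposition, we create an example by drawing $q$, revealing $\mu(q)$, and filling one block with independent centered samples from $q$. In the Yes case the comparator reads a single sample. In the No case every model adds up many samples, so by the central limit theorem it acts as a Gaussian rounding.

A model may act as a different rounding on each block, and thus as a *mixture* of roundings. A stochastic model can reproduce any such mixture, which is why the two bounds meet. For $m\ge1$, we do not know the corresponding boundary for deterministic models.

### 4.1 Optimal Proxies

Theorem 2 implies that our algorithm matches every efficiently attainable proxy guarantee, whether or not the proxies are convex.

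**Corollary 1.** Let $\varphi_{i,c}:\mathbb R^k\to\mathbb R$ be continuous functions of polynomial growth, and fix $\tau$. Suppose that for every $\epsilon>0$, some polynomial-time algorithm returns a stochastic model with $g_0\le\tau+\epsilon$ and all $g_i\le\epsilon$ whenever the scores of some comparator satisfy $\varphi_0<\tau$ and $\varphi_i<0$ for all $i\in[m]$. Unless $\mathsf P=\mathsf{NP}$, every profile satisfying these strict inequalities has $\operatorname{val}(P)\le\tau$.

*Proof.* In Appendix D. ∎

We can also describe the best proxies directly. Let $\lambda\in\mathbb R^m_+$, and put $\lambda_0=1$. Call a family of functions $\varphi_c:Z\to\mathbb R$ a *Gaussian proxy for $\lambda$* if some finitely supported distribution $\nu$ over roundings satisfies

$$
\mathbb E_{\rho\sim\nu}\sum_{i=0}^m\lambda_if_{i,c}(q;\rho)\;\le\;\mathbb E_{\zeta\sim q}\,\varphi_c(\zeta)\qquad\forall c\in\mathcal C,\ q\in\Delta(Z).\tag{5}
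$$

Equation 5 plays the role that Jensen's inequality plays for a convex proxy.

**Theorem 3.** For every profile $P$,

$$\operatorname{val}(P)=\sup_{\lambda\in\mathbb R_+^m}\;\inf_{\varphi}\;\sum_c\mathbb E_{\zeta\sim P_c}\varphi_c(\zeta),$$

where the infimum is over Gaussian proxies for $\lambda$.

*Proof.* In Appendix D. ∎

Thus the best efficient guarantee is again the value of a game with proxies: one player chooses the multipliers, and the other chooses a proxy for the resulting Lagrangian.

## 5 Examples

In both examples the types are the labels $\pm$, and each head is a binary classifier on $\mathbb R^r$.

### 5.1 Neyman–Pearson Classification

We minimize the false negative rate, subject to a false positive rate of at most a rational $\alpha\in(0,1)$. The heads may be any tame family that includes the rule "predict $+$ if and only if $\|z\|>1$". Suppose that one unknown linear score separates the classes by its magnitude.

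**Corollary 2.** Let $k=1$, let $\kappa>1$ be rational, and let $\mathsf F_r$ be the distribution function of $\chi^2_r$. If $|\zeta|\le1$ under $P_-$ and $|\zeta|\ge\kappa$ under $P_+$, then

$$\operatorname{val}(P)\le\mathsf F_r\big(\mathsf F_r^{-1}(1-\alpha)/\kappa^2\big).$$

Equality holds when $P_-$ is uniform on $\{\pm1\}$ and $P_+$ is uniform on $\{\pm\kappa\}$.

*Proof.* In Appendix D. ∎

On the extremal profile both classes have mean zero. By Jensen's inequality, every convex proxy then rates the comparator no better than a constant model. For $\alpha=5\%$ and $\kappa=10$, the false negative rates are as follows.

| | False negative rate |
|---|---|
| The comparator, thresholded by magnitude | 0% |
| Ignoring the features (convex proxies certify nothing better) | 95% |
| Best polynomial-time guarantee at width 1 | 15.5% |
| Best polynomial-time guarantee at width 2 | 3.0% |

Width one already suffices to represent the solution. The gain from extra width is therefore purely computational, and Corollary 2 measures it exactly.

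### 5.2 Nearly Realizable Training

Now take $m=0$, and let $g_0$ be the average of the two classes' error rates. Suppose that the comparator maps the classes close to disjoint nonempty finite sets $Z_+,Z_-\subset\mathbb Q^k$, so that some network of fixed size classifies almost perfectly.

**Corollary 3.**

1. Suppose some polynomial of degree at most two is positive on $Z_+$ and negative on $Z_-$. Then for every $\epsilon>0$ there is a ReLU architecture with $\operatorname{val}(P)\le\epsilon$ for all profiles with $P_\pm$ supported on $Z_\pm$.
2. Otherwise, some such profile has $\operatorname{val}(P)=1/2$ for every width and every tame family of heads.

*Proof.* In Appendix D. ∎

Thus efficient training of fixed-size networks either achieves arbitrarily small error, or cannot be guaranteed to beat a coin flip. The criterion resembles the pairwise independence condition of Austrin and Mossel (2009) for constraint satisfaction.

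## A Proofs of Gaussian Approximations

**Proof of Lemma 1.** Alon et al. (1986) construct $p$-wise independent uniform sign vectors in $\{\pm1\}^D$ on a sample space of size polynomial in $D$. Let $s_1,\dots,s_{K^2}$ be independent copies, and set $\omega=(s_1+\dots+s_{K^2})/K$.

The moment $\mathbb E\langle a,\omega\rangle^p$ is the same as for fully independent signs. Each even moment of a sign is at most that of a standard Gaussian, and odd moments vanish. This gives the second claim.

For the first, we use the theorem of Bentkus (2003). It states that if $y_1,\dots,y_J$ are i.i.d. in $\mathbb R^r$ with mean zero and identity covariance, then $J^{-1/2}\sum_jy_j$ and $N(0,I_r)$ assign probabilities to any convex Borel set that differ by at most $400\,r^{1/4}\,\mathbb E\|y_1\|^3/\sqrt J$.

Any affine $\Lambda$ factors through a matrix $O$ with at most $r$ orthonormal rows, and affine preimages of convex sets are convex. By 4-wise independence, $Os_1$ has identity covariance and $\mathbb E\|Os_1\|^4\le3r^2$. Hence $\Lambda(\omega)$ and $\Lambda(\gamma)$ differ by at most $C_r/K$ on every convex set, where $C_r$ depends only on $r$.

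With $\eta$ and $B$ as in Definition 1, the expected losses differ by at most $2\eta+BC_r/K$. Let $e(K)$ be the infimum of this bound over $\eta$. ∎

**Lemma 4.** Let $\ell$ be a Borel function on a Euclidean space with $|\ell|\le1$.

1. The expectation of $\ell$ under a Gaussian is continuous in the mean and covariance, wherever the covariance is positive definite.
2. The function $h(y)=\mathbb E\,\ell(y+\sigma\gamma)$ is smooth, and its $j$th derivative along any unit vector is at most $\sqrt{j!}/\sigma^j$ in absolute value.

*Proof.* The first claim follows from pointwise convergence of densities and Scheffé's lemma. For the second, differentiating the density along a unit vector $e$ gives $\sigma^{-j}\mathbb E[\ell(y+\sigma\gamma)\,\mathrm{He}_j(\langle e,\gamma\rangle)]$, where $\mathrm{He}_j$ is the Hermite polynomial. Apply Cauchy–Schwarz with $\mathbb E\,\mathrm{He}_j^2=j!$. ∎

Since $F$ is invertible, the vector in parentheses in Equation 2 has positive definite covariance. Therefore $f_{i,c}(\mu,\Sigma;\rho)$ is jointly continuous in $(\mu,\Sigma,A,B_j,F)$, even when the loss is discontinuous. In particular, rational roundings suffice to generate $\mathcal R(\pi)$.

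## B Proof of the Optimality and Feasibility Guarantee

**Proof of Theorem 1.**

**Running time:** For fixed $N$ there are finitely many profiles and roundings. Each pair contributes polynomially many candidates of polynomial bit length.

**The relaxation has small value:** Let $T^*(x)=X_xw^*$ be a comparator with $\delta\le1$. The basis functions are orthogonal with norm at least one, so

$$\|w^*\|^2\le\sum_c\mathbb E_{S_c}\|T^*(x)\|^2\le|\mathcal C|(R+1)^2.$$

Take $w=w^*$ and $Y=w^*w^{*\top}$, and let $q_{c,x}$ be the conditional law of $\zeta$ given $x$ in the coupling of Definition 2. This point is feasible. By Jensen's inequality and Cauchy–Schwarz, each type contributes at most

$$\mathbb E\|T^*(x)-\zeta\|+\mathbb E\|T^*(x)T^*(x)^\top-\zeta\zeta^\top\|_F\le\delta+\delta(2R+\delta)$$

to the objective. The computed solution therefore has objective at most

$$|\mathcal C|(2R+2)\,\delta+1/N.\tag{6}$$

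**Passing to a limit:** Suppose that the theorem fails. Then there is a sequence of failing runs with $\delta\to0$ and $N\to\infty$. Eventually $P$ is among the enumerated profiles. For the solution computed for $P$, put

$$\mu_x:=X_xw,\qquad \Sigma_x:=X_xLL^\top X_x^\top=X_xYX_x^\top-\mu_x\mu_x^\top .$$

In each run, the laws of $q_{c,x}$ under $x\sim S_c$ form a decomposition of $P$. Since $\Delta(Z)$ is compact, we may pass to a subsequence along which they converge weakly to a decomposition $\pi$. The bound in Equation 6 tends to zero. Hence, for each $c$, the law of $(\mu_x,\Sigma_x)$ converges weakly to that of $(\mu(q),\Sigma(q))$ under $q\sim\pi_c$.

**Rounding:** By Definition 3, some point of $\mathcal R(\pi)$ has $G_0\le\operatorname{val}(P)$ and $G_i\le0$ for all $i\in[m]$. Approximate it to within $\epsilon/4$ in each coordinate by a convex combination of vectors $G(\pi,\rho)$, for finitely many rational roundings $\rho$. Eventually all of these roundings are enumerated.

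Fix one of them. If the $\omega_j$ in Algorithm 1 were independent standard Gaussians, then $T(x)$ would have the law in Equation 2 with parameters $(\mu_x,\Sigma_x)$. By Lemma 1, the average of $g_i$ over the actual candidates is therefore within $|\mathcal C|\,e(N)$ of

$$\sum_c\mathbb E_{x\sim S_c}f_{i,c}(\mu_x,\Sigma_x;\rho).$$

This converges to $G_i(\pi,\rho)$, because $f_{i,c}$ is bounded and continuous.

**Shrinking:** Far enough along the subsequence, some mixture of candidates thus has $g_0\le\operatorname{val}(P)+\epsilon/2$ and all $g_i\le\epsilon/2$. It is feasible for Equation 4, with estimated objective at most $\operatorname{val}(P)+3\epsilon/4$. The returned vertex then satisfies the claimed bounds, contradicting the failure of the run. ∎

## C Proofs of Hardness

We use the Smooth Label Cover theorem of Guruswami et al. (2016), in the form stated by Briët et al. (2017, Theorem 2.1 of the arXiv version). An instance is a regular graph $(V,\mathcal E)$ with a map $\Pi_{e,v}:[n]\to[n']$ for each edge $e$ and endpoint $v$. A labeling $V\to[n]$ satisfies an edge if the labels of its two endpoints have the same image.

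**Smooth Label Cover.** For all $\alpha_0,\alpha_1>0$ there are integers $n$, $n'$ and $t$, with $t$ depending only on $\alpha_0$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than an $\alpha_0$ fraction of the edges. This holds for instances in which:

- for each $v$ and distinct $j,j'\in[n]$, at most an $\alpha_1$ fraction of the edges at $v$ have $\Pi_{e,v}(j)=\Pi_{e,v}(j')$;
- every fiber of every $\Pi_{e,v}$ has at most $t$ elements;
- every set of $a|V|$ vertices spans at least $(a^2/2)|\mathcal E|$ edges.

**Proof of Lemma 3.** Set $\alpha_0=\beta^6/64$, which determines $t$. Then set $Q=16t^2/\beta^2$ and $\alpha_1=\beta^2/(4Q^2)$. Define $\mathcal W$ by the equations

$$\sum_{j\in\Pi_{e,v}^{-1}(s)}w_{v,j}=\sum_{j\in\Pi_{e,v'}^{-1}(s)}w_{v',j}\qquad\forall e=\{v,v'\}\in\mathcal E,\ s\in[n'].$$

A satisfying labeling gives the vector required in the Yes case.

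Conversely, suppose that $w\in\mathcal W$, and that $V_0=\{v:\|w_v\|_\infty>\beta\|w_v\|_2\}$ contains more than $\beta|V|$ vertices. For $v\in V_0$, define a long list and a short list:

$$I_v=\{j:|w_{v,j}|\ge\beta\|w_v\|_2/(4t)\},\qquad J_v=\{j:|w_{v,j}|\ge\beta\|w_v\|_2/2\}.$$

Since $w_v\ne0$, we have $|I_v|\le Q$ and $1\le|J_v|\le4/\beta^2$.

Call an edge inside $V_0$ *clean* if both of its maps are injective on the respective long lists. At least a $\beta^2/2$ fraction of all edges lie inside $V_0$. By the first property and a union bound, the unclean ones make up at most an $\alpha_1Q^2=\beta^2/4$ fraction of all edges. So at least a $\beta^2/4$ fraction of the edges are clean.

Take a clean edge $e=\{v,v'\}$, named so that $\|w_v\|_2\ge\|w_{v'}\|_2$. Let $j\in J_v$ index a largest coordinate of $w_v$ in absolute value, and put $s=\Pi_{e,v}(j)$. The other elements of this fiber lie outside $I_v$, so its sum has magnitude at least

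$$\tfrac34\beta\|w_v\|_2\ge\tfrac34\beta\|w_{v'}\|_2.$$

The fiber over $s$ at $v'$ has the same sum. Its elements outside $I_{v'}$ contribute at most $\frac14\beta\|w_{v'}\|_2$, and it has at most one element in $I_{v'}$. It must therefore contain an element of $J_{v'}$.

Label each $v\in V_0$ independently and uniformly from $J_v$. Each clean edge is satisfied with probability at least $\beta^4/16$. Some labeling thus satisfies at least a $\beta^6/64=\alpha_0$ fraction of the edges, so we are not in the No case. ∎

**Proof of Theorem 2.** Increasing $p$ only strengthens the Yes case, so assume that $p\ge4$ is even.

Since $\tau<\operatorname{val}(P)$, there is a decomposition $\pi$ for which no point of $\mathcal R(\pi)$ has $G_0\le\tau$ and all $G_i\le0$. By compactness,

$$2\epsilon:=\min_{G\in\mathcal R(\pi)}\max\{G_0-\tau,G_1,\dots,G_m\}>0.\tag{7}$$

**Constants:** Choose the following, in order.

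1. Set $\eta=\epsilon/(8|\mathcal C|)$, and choose $K$ with $e(K)\le\eta$.
2. Choose a rational $\sigma>0$ with $k\sigma\sqrt{2p}\le\delta/2$.
3. Approximate each $\pi_c$ by a measure $\pi'_c$ with finitely many rational atoms and rational weights. Make the approximation fine enough that its barycenter $P'_c$ can be coupled with $P_c$ at $L_p$ distance at most $\delta/2$, and that some coupling of $q\sim\pi_c$ with $q'\sim\pi'_c$ has
$$\mathbb E\Big[\|\mu(q)-\mu(q')\|+\|\Sigma(q)^{1/2}-\Sigma(q')^{1/2}\|_F\Big]\le\frac{\eta\sigma}{1+\sqrt{r/\eta}}.\tag{8}$$
This is possible by uniform continuity on $\Delta(Z)$.
4. Let $C_Z$ be the maximum over $q$ of $\mathbb E_{\zeta\sim q}\|\zeta-\mu(q)\|^3+\mathbb E_{\xi\sim N(0,\Sigma(q))}\|\xi\|^3$. Choose $\beta\in(0,1)$ with $rk\beta\le\eta$ and $C_Z\,\sigma^{-3}\beta\,(r/\eta)^{3/2}\le\eta$.

**The dataset:** Take an instance $\mathcal W\subseteq(\mathbb R^n)^V$ of Lemma 3. Repeating every block $|V|$ times preserves both cases, so we may assume that $|V|$ is a perfect square.

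We first generate a point $y=(y_0,(y_{v,j})_{v\in V,j\in[n]})$, all of whose components lie in $\mathbb R^k$. For type $c$, draw $q\sim\pi'_c$, a uniform $v\in V$, independent $\zeta_1,\dots,\zeta_n\sim q$, and $\omega\in\Omega(k+kn|V|,K,p)$. Set

$$y_0=\mu(q)+\sigma\omega_0,\qquad y_{v',j}=\mathbf 1[v'=v]\,\big(\zeta_j-\mu(q)\big)+\frac{\sigma}{\sqrt{|V|}}\,\omega_{v',j}.$$

Call a linear functional of $y$ *admissible* if, for each $s\in[k]$, its array of coefficients on $(y_{v,j}[s])_{v,j}$ lies in $\mathcal W$. Its coefficients on $y_0$ are unrestricted. The feature vector $x$ lists the values at $y$ of a rational basis of the admissible functionals. The linear functionals of $x$ are then exactly the admissible functionals of $y$.

Enumerating the random choices, with multiplicities, gives the dataset in polynomial time, since $n$, $K$, $Z$ and $\pi'$ are fixed.

**Yes case:** Suppose that $\mathcal W$ contains the vector whose block $v'$ is the standard basis vector with index $j(v')$. The map $T^*=y_0+\sum_{v'}y_{v',j(v')}$ is admissible in each coordinate, and equals

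$$\zeta_{j(v)}+\sigma\Big(\omega_0+|V|^{-1/2}\sum_{v'}\omega_{v',j(v')}\Big).$$

The first term has law $P'_c$. Each coordinate of the bracket is a linear form in $\omega$ whose coefficients have norm $\sqrt2$. By Lemma 1, the second term therefore has $L_p$ norm at most $k\sigma\sqrt{2p}\le\delta/2$. So the dataset $(\delta,p)$-realizes $P$.

**No case, normalization:** Fix any model $\theta=(T,u)$. We will show that $g(\theta)$ is within $7|\mathcal C|\eta<\epsilon$ of $\mathcal R(\pi)$ in the maximum norm. By convexity the same then holds for every stochastic model, and Equation 7 completes the proof.

Write $T=b+Wy$, where $W$ is rational with admissible rows. If $W=0$, then $\theta$ is itself a rounding with $H=0$. Otherwise, let $W'$ consist of a maximal independent set of rows of $W$, say $r'\le r$ of them, so that $W=HW'$ with $H$ rational.

Let $\Gamma$ be the diagonal matrix with entries $1$ on the coordinates of $y_0$ and $|V|^{-1/2}$ elsewhere. Put $\Psi=W'\Gamma^2W'^\top\succ0$, and split $\Psi^{-1/2}W'$ into blocks $A$ and $B_{v,j}$ of size $r'\times k$. Its rows are still admissible, and

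$$AA^\top+\mathbb E_v\sum_jB_{v,j}B_{v,j}^\top=I_{r'}.\tag{9}$$

On an example generated as above,

$$T=b+H\Psi^{1/2}\Big(A\mu(q)+\sum_jB_{v,j}\big(\zeta_j-\mu(q)\big)+\sigma O\omega\Big),$$

where $O=\Psi^{-1/2}W'\Gamma$ has orthonormal rows.

Let $N_v^2=\sum_j\|B_{v,j}\|_F^2$. Equation 9 gives $\|A\|_{\mathrm{op}}\le1$ and $\mathbb E_vN_v^2\le r$. Call $v$ *good* if

$$N_v^2\le r/\eta\qquad\text{and}\qquad\max_j\|B_{v,j}\|_F\le\beta N_v .$$

The first condition fails for at most an $\eta$ fraction of the blocks, by Markov's inequality. For the second, each of the $r'k$ entries of $B_{v,j}$, viewed as an array over $(v,j)$, is a vector $w\in\mathcal W$. If all of them satisfy $\|w_v\|_\infty\le\beta\|w_v\|_2$, then summing squares gives the second condition. By Lemma 3, the fraction of bad blocks is therefore at most $\eta+rk\beta\le2\eta$.

**No case, comparison with a rounding:** Let $\rho_v$ be the rounding with head $u$, bias $b$, outer matrix $H$, and inner matrices $\Psi^{1/2}A$, $(\Psi^{1/2}B_{v,j})_j$ and $\sigma\Psi^{1/2}$. If $r'<r$, pad the last of these with an identity block, and $H$ and the others with zeros. Note that $\rho_v$ depends on neither $i$ nor $c$.

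Fix $i$, $c$ and a good $v$. We transform the conditional expectation of $\ell_{i,c}(T;u)$ given $v$ in three steps.

1. Replace $O\omega$ by $\gamma\sim N(0,I_{r'})$. By Lemma 1, applied conditionally on the other random choices, this costs at most $\eta$. The expectation becomes that of $h\big(A\mu(q)+\sum_jB_{v,j}(\zeta_j-\mu(q))\big)$, where
$$h(a):=\mathbb E\,\ell_{i,c}\big(b+H\Psi^{1/2}(a+\sigma\gamma);u\big).$$

2. Conditionally on $q$, replace the $\zeta_j-\mu(q)$ one at a time by independent $\xi_j\sim N(0,\Sigma(q))$. Means and covariances agree, so only third-order Taylor remainders contribute. By Lemma 4, their total is at most
$$\frac{\sqrt6}{6\sigma^3}\,C_Z\sum_j\|B_{v,j}\|_F^3\le C_Z\,\sigma^{-3}\beta N_v^3\le\eta .$$

3. Replace $\pi'_c$ by $\pi_c$. Use the coupling in Equation 8, and write the $\xi_j$ as $\Sigma(q)^{1/2}\gamma_j$ and $\Sigma(q')^{1/2}\gamma_j$ with common standard Gaussians $\gamma_j$. Given $q$ and $q'$, the arguments of $h$ differ in expected norm by at most
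$$\|\mu(q)-\mu(q')\|+N_v\|\Sigma(q)^{1/2}-\Sigma(q')^{1/2}\|_F .$$
Since $h$ is $1/\sigma$-Lipschitz, this step costs at most $\eta$.

The result is $\mathbb E_{q\sim\pi_c}f_{i,c}(q;\rho_v)$. The error is thus at most $3\eta$ on a good block, and trivially at most $2$ on a bad one. Averaging over $v$ and summing over $c$ gives

$$\big|g_i(\theta)-\mathbb E_v\,G_i(\pi,\rho_v)\big|\le7|\mathcal C|\eta\qquad\text{for } i=0,\dots,m.$$

Since $\mathbb E_vG(\pi,\rho_v)\in\mathcal R(\pi)$, this proves the claim. ∎

## D Proofs of Consequences

**Proof of Lemma 2.** Fix a decomposition $\pi$, and use the rounding $z=\mu+\sigma\gamma$ with head $u$. Let $G\in\mathcal R(\pi)$ be a limit point of its values as $\sigma\to0$. The function $\min\{1,\varphi_{i,c}\}$ is bounded, continuous and at least $\ell_{i,c}(\cdot\,;u)$. Dominated convergence and Jensen's inequality give

$$G_i\le\sum_c\mathbb E_{q\sim\pi_c}\varphi_{i,c}(\mu(q))\le\varphi_i(P)$$

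for every $i$. ∎

**Proof of Corollary 1.** Suppose that $P$ satisfies the strict inequalities but $\operatorname{val}(P)>\tau$, and take $\epsilon$ from Theorem 2. Choose $p\ge2$ at least the growth exponent of the $\varphi_{i,c}$. Their expectations are continuous under $L_p$ convergence. Hence, for small $\delta$, the comparator of every Yes instance also satisfies the strict inequalities.

Run the assumed algorithm with accuracy $\epsilon/3$, stopping it at its time bound. Estimate $\max\{g_0-\tau,g_1,\dots,g_m\}$ on its output to within $\epsilon/3$. On a Yes instance the estimate is at most $2\epsilon/3$. On a No instance, any valid output has an estimate above $2\epsilon/3$. This decides an NP-hard problem in polynomial time. ∎

**Proof of Theorem 3.** We use the minimax theorem of Fan (1953) for payoffs that are affine in each argument, when one strategy set is compact and the payoff is continuous in that argument.

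Applied to $\mathcal R(\pi)$ and $\lambda$, it shows that the inner minimum in Definition 3 equals

$$\sup_\lambda\;\inf_\nu\;\mathbb E_{\rho\sim\nu}\sum_{i=0}^m\lambda_iG_i(\pi,\rho).$$

Exchange the suprema over $\pi$ and $\lambda$. The decompositions form a weakly compact convex set on which the payoff is continuous, so a second application gives

$$\operatorname{val}(P)=\sup_\lambda\;\inf_\nu\;\sum_c\;\max_{\pi_c}\;\mathbb E_{q\sim\pi_c}\bar f_c(q),$$

where $\bar f_c(q)$ is the left side of Equation 5.

As a function of the barycenter $P_c$, the last maximum is the upper concave envelope of $\bar f_c$, as in Kamenica and Gentzkow (2011). This envelope is upper semicontinuous, so it is the infimum of the affine functions that majorize $\bar f_c$. The affine functions on $\Delta(Z)$ are exactly the maps $q\mapsto\mathbb E_q\varphi_c$. ∎

**Proof of Corollary 2.**

**Upper bound:** Let $t=\mathsf F_r^{-1}(1-\alpha)$. For any decomposition, use the head $\|z\|>1$ and average over $a\sim N(0,I_r)$ the roundings

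$$z=t^{-1/2}\big(a\mu+(\xi_1,\dots,\xi_r)+\sigma\gamma\big).$$

Given $q$, the score is then $N\big(0,t^{-1}(M(q)+\sigma^2)I_r\big)$. Almost surely, $M(q)\le1$ on negatives and $M(q)\ge\kappa^2$ on positives. So the false positive rate is at most $1-\mathsf F_r(t/(1+\sigma^2))$, and the false negative rate is at most $\mathsf F_r(t/\kappa^2)$. Let $\sigma\to0$, using that $\mathcal R(\pi)$ is compact.

**Lower bound:** For the extremal profile, let $\pi_c$ be the point mass at $P_c$. Then $\mu=0$ and $\Sigma=s^2$, with $s=1$ on negatives and $s=\kappa$ on positives. In any rounding, $\sum_jB_j\xi_j$ has the law of $(\sum_jB_jB_j^\top)^{1/2}\,s\gamma'$ with $\gamma'\sim N(0,I_r)$.

Every rounding is thus a randomized test between $N(0,I_r)$ and $N(0,\kappa^2I_r)$. The error pairs of such tests form a closed convex set. By the Neyman–Pearson lemma, the best test of level $\alpha$ thresholds the squared norm at $t$, and its false negative rate is $\mathsf F_r(t/\kappa^2)$. ∎

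**Proof of Corollary 3.**

**Separable case:** Scale the polynomial $Q$ so that $Q\ge3$ on $Z_+$ and $Q\le-3$ on $Z_-$. Take width $r=Jk$, and use the rounding that outputs $J$ independent vectors $z_j=\mu+\xi_j+\sigma\gamma_j$.

Since $Q$ is quadratic, $\mathbb E\,Q(z_j)=\mathbb E_qQ+O(\sigma^2)$. Fix $\sigma$ so that the error term is at most $1$ in magnitude. The variance of $Q(z_j)$ is bounded uniformly in $q$. For large $J$, Chebyshev's inequality then shows that $\bar Q=J^{-1}\sum_jQ(z_j)$ has the correct sign and magnitude at least $1$, except with probability $\epsilon/2$.

Some fixed box contains $(z_1,\dots,z_J)$ except with probability $\epsilon/2$, uniformly in $q$. By universal approximation, a ReLU network with rational weights is within $1/2$ of $\bar Q$ on this box. Using its sign as the head gives error at most $\epsilon$ for every decomposition.

**Non-separable case:** If no quadratic separates the sets, then the convex hulls of $\{(\zeta,\zeta\zeta^\top):\zeta\in Z_+\}$ and $\{(\zeta,\zeta\zeta^\top):\zeta\in Z_-\}$ intersect. Hence there are rational distributions $P_+$ and $P_-$ on these sets with the same mean and covariance.

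Let $\pi_c$ be the point mass at $P_c$. Every rounding then has the same law on both classes, and so has error exactly $1/2$. Thus $\operatorname{val}(P)\ge1/2$, and a constant model gives equality. ∎
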